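# Acceleration Beyond the Maximum Delay: Near-Optimal Finite-Sum Optimization on Every Access Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer of a finite sum often cannot decide which component it evaluates next, or when the answer arrives. Existing guarantees describe such a schedule by its maximum delay, its average return time, or the number of complete passes it contains. Each of these can understate the value of a schedule by a polynomial factor. We determine the first-order complexity of *every* schedule, up to logarithmic factors, for smooth non-convex, convex and strongly convex sums. The answer is an *effective horizon*: the cheapest way to cut time into intervals, where the price of an interval depends on the share of smoothness that is silent during it. For convex sums we propose an accelerated method, CAAG, which (i) computes this horizon online and uses it as a clock, (ii) corrects each stale gradient by the weight that has elapsed on that clock, and (iii) keeps the corrections stable by reserving inertia. Our algorithms know nothing about the future schedule. The matching lower bounds hold for randomized algorithms that know all of it.

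## 1 Introduction

Minimizing a sum of $n$ smooth functions is the basic computational task of empirical risk minimization. Its complexity is well understood when the optimizer chooses which component to query (Woodworth and Srebro, 2016). In many systems it has no such choice. Data arrive in the order of a stream, workers run at different speeds, and devices disconnect without notice.

One solution is always available: hold the iterate fixed until every component has answered, then take a step of gradient descent or of Nesterov's method. This solution runs at the pace of the slowest component, however little that component contributes to the objective. When all workers share *one* function, the dependence on the maximum delay can be removed (Cohen et al., 2021; Mishchenko et al., 2022; Koloskova et al., 2022). When the components differ, a slow component cannot be discarded, and the following question has remained open.

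> *Given an arbitrary schedule of accesses, what is the best accuracy a first-order method can guarantee? Can one method attain it without knowing the schedule?*

To our knowledge, no accelerated method was known to improve on waiting under general schedules. Nor was a lower bound known for a general schedule with individually smooth components.

**Contributions.**

- In Section 3 we define three effective horizons $N_{\rm nc}$, $N_{\rm cvx}$ and $N_{\rm sc}$ of a schedule. Section 4 shows that neither epochs nor average delays capture them.
- In Section 5 we propose CAAG, a deterministic accelerated method for arbitrary, unknown schedules.
- In Section 6.3 we prove the upper bounds in Table 1. On a schedule with a single straggler, the convex bound improves on synchronous acceleration by a factor $n/\log^2 n$.
- In Section 6.4 we prove the lower bounds in Table 1, separately for each schedule.

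**Table 1.** Guarantees up to universal constants. $\mathsf{Ep}$ is the number of epochs in the schedule, and $\Lambda=1+\ln n$ when the components are equally smooth. The remaining symbols are defined in Sections 3 and 6.1.

| Class and criterion | Waiting for all | Upper bound | Lower bound |
|---|---|---|---|
| Non-convex, $\Vert\nabla f\Vert^2$ | $L\Delta/\mathsf{Ep}$ | $\Lambda L\Delta/N_{\rm nc}$ | $L\Delta/N_{\rm nc}$ |
| Convex, $f-f^\star$ | $LR^2/\mathsf{Ep}^2$ | $\Lambda^2LR^2/N_{\rm cvx}^2$ | $LR^2/N_{\rm cvx}^2$ |
| Strongly convex, $\Vert x-x^\star\Vert^2/R^2$ | $e^{-c\,\mathsf{Ep}/\sqrt\kappa}$ | $e^{-cN_{\rm sc}/\Lambda}$ | $e^{-CN_{\rm sc}}$ |

## 2 Related Work

### 2.1 Incremental and asynchronous methods

**(i) Prescribed schedules.** The incremental aggregated gradient method (IAG) of Blatt et al. (2007) steps along the sum of the latest gradients. Its standard analyses depend on the maximum delay (Gürbüzbalaban et al., 2017), as does the recent unified analysis of Zhu et al. (2026). Mishchenko et al. (2018) count epochs instead, and Wu et al. (2022) adapt step sizes to the observed delays.

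Averages over components appear in Gu et al. (2021) and in Powell and Lyu (2024). The latter work is the closest to our non-convex result. Its rate is $L\Delta t_\odot/T$, where $t_\odot$ is the largest value over time of the average return time. None of these rates is accelerated.

Xiang et al. (2026) study intermittently available federated clients. They remove participation bias by multiplying an update by the time since the client last took part, and by averaging the client's stale model back in when it returns. Sections 5.2 and 5.3 use versions of these two devices.

**(ii) Chosen schedules.** Gradient sliding queries different terms at different frequencies (Lan and Ouyang, 2022). Zhang and Jaillet (2025) update dual blocks with different fixed periods, and stabilize them with a mixture of proximal centers. In these works the schedule is part of the algorithm design.

We use the view of acceleration as gradient extrapolation (Lan and Zhou, 2018), or as optimistic online learning with queries at a running average (Cutkosky, 2019). Flaspohler et al. (2021) connect optimism with delay.

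### 2.2 Lower bounds

We build on the chain constructions of Nesterov (2004) and Carmon et al. (2020). Splitting a chain among components is due to Arjevani and Shamir (2015), and we use the random rotations of Woodworth and Srebro (2016). Woodworth et al. (2018) treat general dependency graphs for a single objective. Even (2023) and Tyurin (2025) give lower bounds for Markov sampling and for arbitrary worker speeds, respectively. Both require only the *sum* to be smooth, so the slowest component may carry all the curvature. Once each component has its own smoothness constant, the links of the chain must have unequal strengths.

**Notations.** $[s,t]$ is the set of integers from $s$ to $t$, and $\|\cdot\|$ is the Euclidean norm. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 3 Problem Formulation

We minimize
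$$
f(x)=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,
$$
where $f_i$ is $L_i$-smooth with $L_i>0$. Write
$$
L=\sum_iL_i,\qquad q_i=L_i/L,\qquad \Lambda=1+\ln(1/q_{\min}).
$$
Time consists of iterations $0,1,\dots,T$. A *job* of component $i$ is a pair $(s,r)$ with $s<r$. The algorithm chooses a point at the end of iteration $s$, and receives the value and gradient of $f_i$ there at the start of iteration $r$. It outputs $\hat x$ at the end of iteration $T\ge1$. The collection of all jobs is the *schedule*.

**Assumption 1.** The jobs $(s_{i,k},r_{i,k})_{k\ge0}$ of each component satisfy $(s_{i,0},r_{i,0})=(0,1)$ and $r_{i,k}\le s_{i,k+1}$.

Thus each component supplies one initial gradient and then handles one job at a time. Delays need not be bounded, and a component may never answer again. An algorithm is *online* if it uses only the part of the schedule that has already occurred.

**Remark 1.** Assumption 1 covers several common models.

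- *Arbitrary data order:* after initialization, one job $(t-1,t)$ returns in each iteration.
- *Intermittent availability:* an arbitrary subset of the components has a job $(t-1,t)$.
- *Asynchronous workers:* $s_{i,k+1}=r_{i,k}$, with arbitrary durations.

Let $\tau_i(t)=\max\{s_{i,k}:r_{i,k}\le t\}$ be the issue time of the latest answer from component $i$, and set $\tau_i(0)=0$. Component $i$ is *silent* on $I=[s,t]\subseteq[1,T]$ if $\tau_i(t)<s$. This means that none of its jobs is both issued and answered within $I$. Let $S(I)$ be the set of silent components, and put
$$
a(I)=\sum_{i\in S(I)}q_i .
$$
Singletons have $a=1$, and enlarging an interval cannot increase $a$.

**Definition 1 (Effective horizon).** For a positive non-increasing function $\varphi$ on $(0,1]$, with $\varphi(0)=\infty$, let
$$
N_\varphi=\min\Big\{\sum_{k=1}^J\varphi\big(a(I_k)\big):\ I_1,\dots,I_J\text{ partition }[1,T]\text{ into intervals}\Big\}.
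$$
The horizons $N_{\rm nc}$, $N_{\rm cvx}$ and $N_{\rm sc}$ correspond to
$$
\varphi(a)=\frac1a,\qquad \varphi(a)=\frac1{\sqrt a},\qquad \varphi(a)=\ln\Big(1+\frac1{\sqrt{a\kappa}}\Big),
$$
where $\kappa\ge1$ is the condition number.

## 4 Epochs and Average Delays May Both Misjudge a Schedule

Let $\mathsf{Ep}$ be the largest number of disjoint intervals on which no component is silent. A method that waits for all components takes $O(1+\mathsf{Ep})$ steps. Each such interval straddles a boundary of any finite-cost partition. Hence
$$
N_{\rm nc}\ge N_{\rm cvx}\ge 1+\mathsf{Ep},\qquad N_{\rm sc}\gtrsim (1+\mathsf{Ep})/\sqrt\kappa .
$$
These inequalities can be very loose.

**Example 1 (Unequal speeds).** Let $q_i=1/n$. From iteration 1 on, worker $i$ runs consecutive jobs of duration $\omega_i$, where $T\ge\omega_1\ge\dots\ge\omega_n$. Then
$$
N_{\rm nc}\asymp\frac{T}{\max_k\omega_k\,k/n},\qquad N_{\rm cvx}\asymp\frac{T}{\max_k\omega_k\sqrt{k/n}} .
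$$
For the upper estimates, cut time into intervals of length at most $\omega_k$, on which workers $1,\dots,k$ are silent. For the lower estimates, an interval with $k$ silent workers has length less than $2\omega_k$.

Now take $\omega_1=\lceil\sqrt n\rceil$ and all other durations equal to 1. Then $N_{\rm cvx}\asymp T$, whereas $\mathsf{Ep}\lesssim T/\sqrt n$.

**Example 2 (An outage).** Run this last schedule for $T/2$ iterations, and let nothing return afterwards. We still have $N_{\rm nc}\ge N_{\rm cvx}\gtrsim T$. The average of $t-\tau_i(t)$ over components and time is of order $T$, so a bound in terms of the average delay gives no convergence.

## 5 Clocked Accelerated Aggregated Gradient (CAAG)

Like other accelerated methods, CAAG keeps a fast sequence $z_t$ and queries gradients at its weighted average $x_t$. It is stated in Algorithm 1.

---

**Algorithm 1: CAAG**

**Initialize** $z_0=x_0$, $\Theta_0=0$ and $P_0=M:=2^{13}\Lambda^2L$. Send $x_0$ to all components.

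**For** $t=1,\dots,T$:

1. Receive the answers. Let $g_{i,t}=\nabla f_i(x_{\tau_i(t)})$ and $\mathcal R_t=\{(i,s):\tau_i(t-1)<s\le\tau_i(t)\}$.

2. *(Clock.)* Compute $\Theta_t$ from (1) below with $p=2$. Set $\theta_t=\Theta_t-\Theta_{t-1}$ and $\alpha_t=\Theta_t^2-\Theta_{t-1}^2$.

3. *(Correction.)* Set
$$v_t=\alpha_t\sum_i g_{i,t}+\sum_{(i,s)\in\mathcal R_t}\alpha_s\,(g_{i,t}-g_{i,s}).$$

4. *(Step.)* With $M_t=P_{t-1}+\sum_{(i,s)\in\mathcal R_t}m_{i,s}$, set
$$z_t=\frac{P_{t-1}z_{t-1}+\sum_{(i,s)\in\mathcal R_t}m_{i,s}z_s-v_t}{M_t},\qquad x_t=\frac{\Theta_{t-1}^2x_{t-1}+\alpha_tz_t}{\Theta_t^2}.$$

5. *(Reservation.)* Let $b_i(t)=\Theta_t-\Theta_\sigma$, where $\sigma$ is the last issue time of component $i$ strictly before $t$. Set
$$m_{i,t}=64\Lambda L_i\,\theta_t\,(1+b_i(t)),\qquad P_t=M_t-\sum_im_{i,t}.$$

6. Send $x_t$ to every component that starts a job.

---

The sums over $\mathcal R_t$ can be accumulated as the algorithm runs. This takes a constant number of vectors per component, the same order of memory as IAG.

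### 5.1 The schedule clock

For $p\in\{1,2\}$, define $\Theta_0=0$ and
$$
\Theta_t=\min_{1\le s\le t}\Big\{\Theta_{s-1}+a([s,t])^{-1/p}\Big\}.\tag{1}
$$
This is the dynamic program for Definition 1, and it uses only the past. Its useful property is that few components are old when age is measured on this clock.

Let $u_i(t)=\Theta_t-\Theta_{\tau_i(t)}$ be the age of component $i$. Its forward counterpart is $u_i^+(s)=\Theta_e-\Theta_{s-1}$, where $e\le T$ is the last time such that $i$ is silent on $[s,e]$.

**Proposition 1.** *The clock satisfies $\Theta_1=1$ and $0\le\theta_t\le1$. Its final value $\Theta_T$ is $N_{\rm nc}$ for $p=1$ and $N_{\rm cvx}$ for $p=2$. For all $s,t\in[1,T]$,*
$$
u_i(t)^p\le\frac1{q_i},\qquad \sum_iq_i\,u_i(t)^p\le\Lambda,\qquad \sum_iq_i\,u_i^+(s)^p\le\Lambda .
$$

### 5.2 Elapsed-weight correction

In iteration $s$, component $i$ is represented by the stale gradient $g_{i,s}$ with weight $\alpha_s$. When the first job issued at or after $s$ returns, step 3 replaces that gradient retroactively by the new one.

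For jobs of unit duration, the correction is the change in the gradient multiplied by the weight accumulated since the previous query. This elapsed weight plays the role of the inverse sampling probability in randomized methods.

### 5.3 Reserved inertia

A correction for iteration $s$ is applied at a later iteration $r$. This causes an error proportional to $z_s-z_r$. An ordinary proximal step controls only consecutive differences, and summing them loses a factor that grows with $r-s$.

CAAG therefore treats the proximal weight $M$ as a conserved mass. Component $i$ reserves the amount $m_{i,s}$ at the position $z_s$, and releases it together with the correction. The released mass controls $\|z_s-z_r\|^2$ directly. Proposition 1 ensures that the unreserved mass $P_t$ never runs out.

## 6 Convergence Analysis

### 6.1 Assumptions

Assumption 1 and the smoothness of the components are in force throughout. Each result uses one of the following conditions.

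**Assumption 2 (Convex).** Each $f_i$ is convex, and $f$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$. We write $f^\star=f(x^\star)$.

**Assumption 3 (Strongly convex).** Assumption 2 holds and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 4 (Non-convex).** $f(x_0)-\inf f\le\Delta$.

No similarity between the components is assumed. The algorithms do not need $R$ or $\Delta$.

### 6.2 Hindsight Gradient Construction

Fix a component $i$. Let $0=s_0<s_1<\dots<s_K=T$ list its issue times before $T$, followed by $T$. We suppress their dependence on $i$. They cut $[1,T]$ into *blocks* $B_k=[s_{k-1}+1,s_k]$. Define
$$
\bar g_{i,s}=\nabla f_i(x_{s_k})\quad(s\in B_k),\qquad \delta_{i,k}=\|\nabla f_i(x_{s_k})-\nabla f_i(x_{s_{k-1}})\| .
$$
The algorithm does not know $\bar g_{i,s}$ in iteration $s$, and for the last blocks it may never learn it. The analysis tracks three quantities:
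$$
\mathsf{Reg}=\sum_{i,s}\alpha_s\langle\bar g_{i,s},z_s-x^\star\rangle,\qquad
\mathsf{Gain}=\sum_{i,k}\frac{\Theta_{s_{k-1}}^2\delta_{i,k}^2}{2L_i},\qquad
\mathsf{Err}=\sum_{i,s:\,\theta_s>0}\frac{\alpha_s^2\|\bar g_{i,s}-g_{i,s}\|^2}{2m_{i,s}} .
$$
The following lemmas hold under Assumption 2 and are proved in Appendix B.

**Lemma 1 (Averaging).** $\ \Theta_T^2\,(f(x_T)-f^\star)\le\mathsf{Reg}-\mathsf{Gain}$.

**Lemma 2 (Mass balance).** *We have $P_t\ge M/2$ for all $t$, and*
$$\mathsf{Reg}\le\tfrac M2R^2-\tfrac M6\|z_T-x^\star\|^2+\mathsf{Err}.$$

**Lemma 3 (Staleness error).** *With $Z=\max_{0\le t\le T}\|z_t-x^\star\|$,*
$$\mathsf{Err}-\mathsf{Gain}\le576\,\Lambda^2LZ^2 .$$

### 6.3 Main Convergence Results

**Theorem 1 (Convex).** *Under Assumption 2, on every schedule, CAAG satisfies*
$$
f(x_T)-f^\star\le\frac{2^{13}\Lambda^2LR^2}{N_{\rm cvx}^2}.
$$

*Proof.* The algorithm is online, so the lemmas apply to every prefix of the schedule. Since $576\Lambda^2L\le M/12$, they give
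$$
\Theta_t^2(f(x_t)-f^\star)+\tfrac M6\|z_t-x^\star\|^2\le\tfrac M2R^2+\tfrac M{12}Z^2
$$
for $1\le t\le T$. The same inequality is trivial for $t=0$. Choosing the $t$ that attains $Z$ yields $Z^2\le6R^2$. The right side is therefore at most $MR^2$. Now take $t=T$. ∎

**Theorem 2 (Strongly convex).** *Under Assumption 3, on every schedule, CAAG with the online restarts of Appendix C.1 satisfies*
$$
\|\hat x-x^\star\|\le2^{\,1-N_{\rm sc}/(258\Lambda)}R .
$$

Without convexity, it is enough to run IAG on the clock.

**Theorem 3 (Non-convex).** *Under Assumption 4, use (1) with $p=1$. Send $x_t$ to the jobs issued at time $t$, where*
$$
x_t=x_{t-1}-\frac{\theta_t}{2\Lambda L}\sum_i\nabla f_i(x_{\tau_i(t)}).
$$
*Output $\hat x=x_{t-1}$ with probability $\theta_t/\Theta_T$. On every schedule,*
$$
\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4\Lambda L\Delta}{N_{\rm nc}} .
$$

The iterates are deterministic functions of the schedule. All three theorems therefore remain valid when an adversary builds the schedule while watching the iterates.

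The horizons can also be bounded by familiar statistics. Define
$$
D_{\max}=\max_{i,t}\,(t-\tau_i(t)),\qquad D_{\rm avg}=\frac1T\sum_{i,t}q_i(t-\tau_i(t)),\qquad D_{\rm rms}^2=\frac1T\sum_{i,t}q_i(t-\tau_i(t))^2 .
$$

**Corollary 1 (Average delays).** *Every schedule satisfies*
$$
N_{\rm nc}\ge\frac{T}{2D_{\rm avg}},\qquad N_{\rm cvx}\ge\frac{T}{\sqrt3\,D_{\rm rms}},\qquad N_{\rm sc}\gtrsim\frac{T}{D_{\max}+\sqrt\kappa\,D_{\rm rms}} .
$$

In particular, CAAG has error $O(\Lambda^2LR^2D_{\rm rms}^2/T^2)$. In the strongly convex rate, the maximum delay no longer multiplies $\sqrt\kappa$.

### 6.4 Optimality on Every Schedule

**Theorem 4.** *There are universal constants $c,C>0$ with the following property. Fix any schedule, any $L_1,\dots,L_n$, $R$, $\Delta>0$, and any randomized algorithm, which may know the whole schedule. In every sufficiently large dimension:*

1. *Some instance satisfying Assumption 2 has $\ \mathbb Ef(\hat x)-f^\star\ge cLR^2/N_{\rm cvx}^2$.*
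2. *For each $\kappa\ge2$, some instance satisfying Assumption 3 has $\ \mathbb E\|\hat x-x^\star\|^2\ge c\,e^{-CN_{\rm sc}}R^2$.*
3. *Some instance satisfying Assumption 4 has $\ \mathbb E\|\nabla f(\hat x)\|^2\ge cL\Delta/N_{\rm nc}$.*

The proof is in Appendix D. It assigns one link of a chain to each interval of an optimal partition, and stores the link in the components that are silent on that interval. The link cannot be crossed during its interval, but its smoothness is limited to order $a(I_k)L$. The main work is to join links of very different strengths so that their costs add.

**Remark 2 (Tightness).** In each class, the upper and lower bounds agree up to a factor $O(\Lambda)$ in the effective horizon. Randomization and advance knowledge of the schedule are together worth at most this factor.

**Remark 3 (Random orders).** In Theorem 4 the instance may depend on the schedule, which is the appropriate quantifier for a guarantee on a given schedule. If a random order is drawn after the instance is fixed, faster expected rates are possible (Woodworth and Srebro, 2016).

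## 7 Conclusion

The value of an access schedule is determined by how much smoothness is silent on each interval of time. A dynamic program converts this information into an effective horizon, and the same program supplies near-optimal step sizes online. We have not closed the factor $\Lambda$. On regular schedules such as a cyclic order, our upper bounds lose this factor in the horizon against simply waiting. Extensions to noisy gradients and to non-smooth components also remain open.

# Appendices

## A The Schedule Clock (Proposition 1)

By considering the last interval of a partition, we see that $\Theta_t$ is the least cost of partitioning $[1,t]$. This gives $\Theta_1=1$ and the value of $\Theta_T$. Taking $s=t$ in (1) gives $\theta_t\le1$. Deleting $t$ from a partition cannot increase its cost, so $\theta_t\ge0$. Moreover, (1) implies
$$
(\Theta_t-\Theta_{s-1})^p\le1/a([s,t])\qquad(1\le s\le t\le T).\tag{2}
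$$

Fix $t$ and label the components so that $\tau_1(t)\le\dots\le\tau_n(t)$. Put $Q_k=q_1+\dots+q_k$. Components $1,\dots,k$ are silent on $[\tau_k(t)+1,t]$, so (2) gives $u_k(t)^p\le1/Q_k\le1/q_k$. Hence
$$
\sum_kq_ku_k(t)^p\le\sum_k\frac{q_k}{Q_k}\le1+\sum_{k\ge2}\ln\frac{Q_k}{Q_{k-1}}\le\Lambda .
$$

For the forward bound, fix $s$ and label the components so that their silent intervals $[s,e_k]$ satisfy $e_1\ge\dots\ge e_n$. Components $1,\dots,k$ are silent on $[s,e_k]$. Thus $u_k^+(s)^p\le1/Q_k$, and the same sum applies. ∎

## B Analysis of CAAG

### B.1 Averaging (Lemma 1)

Fix $i$, and let $\hat f_k$ be the tangent plane of $f_i$ at $x_{s_k}$. Step 4 gives
$$\Theta_{s_k}^2x_{s_k}=\Theta_{s_{k-1}}^2x_{s_{k-1}}+\sum_{s\in B_k}\alpha_sz_s.$$
The weights on the right sum to $\Theta_{s_k}^2$ and $\hat f_k$ is affine, so
$$
\Theta_{s_k}^2f_i(x_{s_k})=\Theta_{s_{k-1}}^2\hat f_k(x_{s_{k-1}})+\sum_{s\in B_k}\alpha_s\hat f_k(z_s).
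$$
An $\ell$-smooth convex function $h$ satisfies
$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac{\|\nabla h(y)-\nabla h(x)\|^2}{2\ell}$$
(Nesterov, 2004, Theorem 2.1.5). Therefore
$$
\hat f_k(x_{s_{k-1}})\le f_i(x_{s_{k-1}})-\frac{\delta_{i,k}^2}{2L_i},\qquad \hat f_k(z_s)\le f_i(x^\star)+\langle\bar g_{i,s},z_s-x^\star\rangle .
$$
Substitute these bounds and sum over $k$ and $i$. The claim follows from $\Theta_0=0$ and $\sum_s\alpha_s=\Theta_T^2$. ∎

### B.2 Mass balance (Lemma 2)

**The unreserved mass.** Steps 4 and 5 give
$$P_t=M-\sum_i\sum_{\tau_i(t)<s\le t}m_{i,s}.$$
For each $s$ in the inner sum, $\tau_i(t)$ is an issue time before $s$, so $b_i(s)\le u_i(t)$. By Proposition 1 and Jensen's inequality,
$$
M-P_t\le64\Lambda L\sum_iq_i\,u_i(t)\,(1+u_i(t))\le64\Lambda L(\sqrt\Lambda+\Lambda)\le M/2 .
$$
In particular, step 4 is well defined.

**A closing iteration.** For the analysis only, let $\mathcal R_{T+1}=\{(i,s):\tau_i(T)<s\le T\}$ and
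$$v_{T+1}=\sum_{(i,s)\in\mathcal R_{T+1}}\alpha_s(\bar g_{i,s}-g_{i,s}).$$
Define $M_{T+1}$ and $z_{T+1}$ as in step 4. All reserved mass is then released, so $M_{T+1}=M$.

Each pair $(i,s)$ with $1\le s\le T$ belongs to exactly one set $\mathcal R_r$, where $r=r(i,s)>s$. If $r\le T$, then $\tau_i(r)$ is the right endpoint of the block containing $s$, so $g_{i,r}=\bar g_{i,s}$. It follows that
$$
\mathsf{Reg}=\sum_{t=1}^{T+1}\langle v_t,z_t-x^\star\rangle+\sum_{i,s}\alpha_s\langle\bar g_{i,s}-g_{i,s},\,z_s-z_{r(i,s)}\rangle .\tag{3}
$$

**Telescoping.** Step 4 can be written as
$$v_t=P_{t-1}(z_{t-1}-z_t)+\sum_{(i,s)\in\mathcal R_t}m_{i,s}(z_s-z_t).$$
To each term, apply the identity
$$2\langle y-z_t,z_t-x^\star\rangle=\|y-x^\star\|^2-\|z_t-x^\star\|^2-\|y-z_t\|^2.$$
For $1\le t\le T$, the mass $M_t$ entering $z_t$ equals the mass $P_t+\sum_im_{i,t}$ leaving it. The terms $\|z_t-x^\star\|^2$ therefore cancel. Dropping some non-positive terms, we obtain
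$$
\sum_{t=1}^{T+1}\langle v_t,z_t-x^\star\rangle\le\frac M2R^2-\frac M2\|z_{T+1}-x^\star\|^2-\frac{P_T}2\|z_T-z_{T+1}\|^2-\sum_{i,s}\frac{m_{i,s}}2\|z_s-z_{r(i,s)}\|^2 .
$$
We have $P_T\ge M/2$, and $\frac12a^2+\frac14b^2\ge\frac16(a+b)^2$ for all real $a,b$. So the second and third terms sum to at most $-\frac M6\|z_T-x^\star\|^2$.

Insert this into (3). Pairs with $\theta_s=0$ have $\alpha_s=m_{i,s}=0$. For the other pairs, Young's inequality gives
$$
\alpha_s\langle\bar g_{i,s}-g_{i,s},z_s-z_r\rangle-\frac{m_{i,s}}2\|z_s-z_r\|^2\le\frac{\alpha_s^2\|\bar g_{i,s}-g_{i,s}\|^2}{2m_{i,s}} .
$$
These terms sum to $\mathsf{Err}$. ∎

### B.3 Staleness error (Lemma 3)

Fix $i$. Write $\delta_k=\delta_{i,k}$ and $W_k=\Theta_{s_k}-\Theta_{s_{k-1}}$, with the conventions $\delta_0=0$ and $s_{K+1}=T$. For $s\in B_k$ we have $b_i(s)=\Theta_s-\Theta_{s_{k-1}}\le u_i(s)$. In particular, $W_k\le q_{\min}^{-1/2}$.

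**One block.** Let $s\in B_k$. If $k\ge2$, job $k-2$ has returned by time $s_{k-1}$, so $\tau_i(s)\in\{s_{k-2},s_{k-1}\}$. If $k=1$, then $\tau_i(s)=s_0$. In both cases,
$$\|\bar g_{i,s}-g_{i,s}\|^2\le2(\delta_k^2+\delta_{k-1}^2).$$
Since $\alpha_s\le2\theta_s\Theta_s$,
$$
\sum_{s\in B_k:\,\theta_s>0}\frac{\alpha_s^2}{2m_{i,s}}\le\frac{\Theta_{s_k}^2}{32\Lambda L_i}\sum_{s\in B_k}\frac{\theta_s}{1+b_i(s)}\le\frac{\Theta_{s_k}^2\ln(1+W_k)}{32\Lambda L_i}\le\frac{\Theta_{s_k}^2}{32L_i}.
$$
Summing over blocks, component $i$ contributes to $\mathsf{Err}-\mathsf{Gain}$ at most
$$
\sum_{k=1}^K\big(\Theta_{s_{k+1}}^2-4\Theta_{s_{k-1}}^2\big)\frac{\delta_k^2}{8L_i}.\tag{4}
$$

**Only long blocks matter.** Call $B_j$ *long* if $W_j\ge\Theta_{s_j}/4$. If the $k$-th term of (4) is positive, then $W_k+W_{k+1}>\Theta_{s_{k+1}}/2$. So some $j\in\{k,k+1\}$ has $\Theta_{s_{k+1}}<4W_j$, and this block is long. Each block is selected at most twice in this way.

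Every $x_t$ is a convex combination of $z_0,\dots,z_T$, so $\delta_k\le2L_iZ$. Hence (4) is at most
$$
16L_iZ^2\sum_{j\text{ long}}W_j^2 .\tag{5}
$$

**Counting long blocks.** For $s$ in a long block $B_j$, we have $\Theta_s\le4W_j\le4q_{\min}^{-1/2}$. Comparison with an integral gives $\sum_{s\in B_j}\theta_sb_i(s)^2\ge W_j^3/3$. Thus
$$
W_j^2\le12\sum_{s\in B_j}\frac{\theta_s}{\Theta_s}\,u_i(s)^2 .
$$
Now use Proposition 1, together with $\theta_1/\Theta_1=1$ and $\theta_s/\Theta_s\le\ln(\Theta_s/\Theta_{s-1})$ for $s\ge2$:
$$
\sum_iq_i\sum_{j\text{ long}}W_j^2\le12\Lambda\sum_{s:\,\Theta_s\le4q_{\min}^{-1/2}}\frac{\theta_s}{\Theta_s}\le12\Lambda\big(1+\ln(4q_{\min}^{-1/2})\big)\le36\Lambda^2 .
$$
Summing (5) over $i$ completes the proof. ∎

## C The Remaining Upper Bounds

### C.1 Restarts (Theorem 2)

A stage begins at the end of some iteration $e$ with a point $y$. Initially $e=0$ and $y=x_0$. The stage has two phases.

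- *Waiting.* Send $y$ to every new job, until the first iteration $b>e$ at which $\tau_i(b)\ge e$ for all $i$. All gradients at $y$ are then known.
- *Running.* Start CAAG from $y$, with $b$ as its first iteration. Ignore unfinished jobs issued before $b$. Stop at the first iteration $e'$ at which its clock is at least $2^8\Lambda\sqrt\kappa$. Its current iterate begins the next stage.

The output is the point produced by the last completed stage, or $x_0$ if there is none.

The running phase sees a schedule that satisfies Assumption 1. On intervals inside $[b,T]$, its silent sets are those of the original schedule. By Theorem 1, a completed stage produces a point $y'$ with
$$
\frac\mu2\|y'-x^\star\|^2\le\frac{2^{13}\Lambda^2L\|y-x^\star\|^2}{2^{16}\Lambda^2\kappa}=\frac\mu8\|y-x^\star\|^2 .
$$
So each completed stage halves the distance to $x^\star$.

To count the stages, partition each one and charge the cost $\varphi(a)=\ln(1+1/\sqrt{a\kappa})$.

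- If $[e+1,b-1]$ is non-empty, some component is silent on it. It costs at most $\ln(1+q_{\min}^{-1/2})\le\Lambda$.
- By the stopping rule, $[b,e'-1]$ has a partition with $\sum a^{-1/2}<2^8\Lambda\sqrt\kappa$. It costs at most $256\Lambda$.
- The singleton $\{e'\}$ costs at most $\Lambda$.

The same total of $258\Lambda$ bounds a final incomplete stage. Concatenating these partitions shows that at least $N_{\rm sc}/(258\Lambda)-1$ stages are completed. ∎

### C.2 Non-convex objectives (Theorem 3)

Let $\eta=1/(2\Lambda L)$, $g_t=\sum_i\nabla f_i(x_{\tau_i(t)})$ and $e_t=g_t-\nabla f(x_{t-1})$. By smoothness,
$$
\|e_t\|\le\eta\sum_iL_i\sum_{\tau_i(t)<s\le t}\theta_s\|g_s\|=\eta L\sum_{s\le t}a([s,t])\,\theta_s\|g_s\| .
$$
Proposition 1 with $p=1$ gives
$$
\sum_{s\le t}a([s,t])\,\theta_s=\sum_iq_iu_i(t)\le\Lambda,\qquad \sum_{t\ge s}a([s,t])\,\theta_t=\sum_iq_iu_i^+(s)\le\Lambda .
$$
Apply Cauchy–Schwarz using the first bound, and then sum over $t$ using the second:
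$$
\sum_t\theta_t\|e_t\|^2\le(\eta L\Lambda)^2\sum_t\theta_t\|g_t\|^2=\tfrac14\sum_t\theta_t\|g_t\|^2 .
$$
Since $f$ is $L$-smooth and $L\eta\theta_t\le\frac12$,
$$
f(x_t)\le f(x_{t-1})-\frac{\eta\theta_t}2\Big(\|\nabla f(x_{t-1})\|^2+\tfrac12\|g_t\|^2-\|e_t\|^2\Big).
$$
Summing gives $\sum_t\theta_t\|\nabla f(x_{t-1})\|^2\le2\Delta/\eta=4\Lambda L\Delta$. Divide by $\Theta_T=N_{\rm nc}$. ∎

### C.3 Average delays (Corollary 1)

Take a finite-cost partition with lengths $l_k$ and weights $a_k$. A component that is silent on $I_k$ has delay at least $j$ at the $j$-th iteration of $I_k$. Hence
$$
l_k\le D_{\max},\qquad\sum_ka_kl_k^2\le2TD_{\rm avg},\qquad\sum_ka_kl_k^3\le3TD_{\rm rms}^2 .
$$
For any subset of the intervals, Hölder's inequality gives
$$
\Big(\sum l_k\Big)^2\le\sum a_k^{-1}\sum a_kl_k^2,\qquad\Big(\sum l_k\Big)^3\le\Big(\sum a_k^{-1/2}\Big)^2\sum a_kl_k^3 .
$$
Taking all the intervals proves the first two bounds.

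For the third, use $\ln(1+x)\ge\frac12\min\{1,x\}$. If the intervals with $a_k\kappa\le1$ cover at least half of $[1,T]$, they cost at least $T/(4D_{\max})$. Otherwise the remaining intervals cover at least half. By the second Hölder bound, they then cost at least $T/(2\sqrt{24\kappa}\,D_{\rm rms})$. ∎

## D Lower Bounds (Theorem 4)

### D.1 Hiding a chain in the silent components

We may take $x_0=0$. Let $I_1,\dots,I_J$ be an optimal partition, in time order, for the horizon under study. Put $S_k=S(I_k)$ and $a_k=a(I_k)>0$. Add $I_0=\{0\}$, with $S_0=[1,n]$ and $a_0=1$. Since $\varphi(a_0)\le\varphi(a_1)$, we have $\sum_{k=0}^J\varphi(a_k)\le2N_\varphi$.

A *chain* with threshold $c_0>0$ consists of links $h_0(w_1)$ and $h_k(w_k,w_{k+1})$, $1\le k\le J$, on $w\in\mathbb R^{J+1}$. For $k\ge1$, the link $h_k$ must vanish whenever $|w_k|,|w_{k+1}|<c_0$. We distribute the links by setting
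$$
H_i^k=\sum_{j\le k:\ i\in S_j}\frac{q_i}{a_j}\,h_j,\qquad\text{so that}\qquad\sum_iH_i^J=\sum_{j=0}^Jh_j .
$$
Links of equal parity use disjoint coordinates. So if each $h_j$ is $a_j\ell$-smooth, each $H_i^k$ is $2q_i\ell$-smooth.

Let $U$ be a uniformly random $d\times(J+1)$ matrix with orthonormal columns $U_1,\dots,U_{J+1}$. Below we turn each $H_i^k$ into a function $f_i^k$ on $\mathbb R^d$, and the instance is $f_i=f_i^J$. Each construction comes with a map $\pi:\mathbb R^d\to\mathbb R^d$ that does not depend on $U$, and whose norm is bounded independently of $d$. Two properties will hold.

**(a)** $f_i^k$ depends on $U$ only through $U_1,\dots,U_k$, and also through $U_{k+1}$ if $i\in S_k$.

**(b)** $f_i$ and $f_i^k$ have the same value and gradient at $x$ whenever $|\langle U_j,\pi(x)\rangle|<c_0$ for all $j>k$.

**Lemma 4.** *Suppose (a) and (b) hold and $d$ is large enough. Then every algorithm has $|\langle U_{J+1},\pi(\hat x)\rangle|<c_0$ with probability at least $1/2$.*

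*Proof.* Fix the algorithm's random seed. Consider a modified run, in which a job of component $i$ issued in $I_k$ is answered using $f_i^k$.

We claim that every point chosen during $I_m$ in this run is a function of $U_1,\dots,U_m$. This follows by induction on time. Consider an answer received by some iteration in $I_m$, to a job issued in $I_k$.

- If $k<m$, then by (a) the answer depends only on $U_1,\dots,U_{k+1}$, and $k+1\le m$.
- If $k=m$, the job was issued and answered within $I_m$. So $i\notin S_m$, and by (a) the answer depends only on $U_1,\dots,U_m$.

Let $x$ be a point chosen during $I_m$, and let $j>m$. Given $U_1,\dots,U_m$, the column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. By Markov's inequality,
$$
\mathbb P\big(|\langle U_j,\pi(x)\rangle|\ge c_0\big)\le\frac{\sup\|\pi\|^2}{c_0^2(d-J)} .
$$
There are at most $n(T+1)+1$ chosen points, including the output. For large $d$, with probability at least $1/2$ none of these events occurs. In that case, (b) and induction show that the true run coincides with the modified run. The output is chosen during $I_J$, which proves the lemma. ∎

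The bounds below hold in expectation over $U$ and the seed. They therefore hold for some fixed $U$.

### D.2 Strongly convex and convex objectives

Let $0<\mu\le L/2$ and $\ell=L/520$. For $0\le k\le J$, set
$$\xi_k=\sqrt{\mu/(a_k\ell)},\qquad \varepsilon_k=2\xi_k+4\xi_k^2 .$$

**A quadratic chain with a prescribed minimizer.** Put $E_0=1$ and $E'_{J+1}=0$. For $1\le k\le J$, let
$$
E_k'=\frac{E_{k-1}}{1+\varepsilon_{k-1}+\varepsilon_k},\qquad E_k=\frac{E_k'}{1+\varepsilon_k}.
$$
Define positive numbers $\nu_1,\dots,\nu_{J+1}$ and $\zeta_0,\dots,\zeta_J$, and coefficients $\beta_1,\dots,\beta_J$ and $\gamma_0,\dots,\gamma_J$, by
$$
\mu\nu_k^2=E_{k-1}-E_k',\qquad\zeta_k^2=\varepsilon_kE_k,\qquad\beta_k=\frac{E_k'}{\zeta_k\nu_k},\qquad\gamma_k=\frac{E_k}{\zeta_k\nu_{k+1}} .
$$
Consider the affine forms
$$y_0(w)=\zeta_0+\gamma_0(\nu_1-w_1),\qquad y_k(w)=\beta_kw_k-\gamma_kw_{k+1}\quad(1\le k\le J).$$
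They satisfy $y_k(\nu)=\zeta_k$ for all $k$. At $w=\nu$, the $k$-th partial derivative of $\frac12\sum_jy_j(w)^2+\frac\mu2\|w\|^2$ is therefore
$$(\mu\nu_k^2+E_k'-E_{k-1})/\nu_k=0.$$
So $\nu$ is the minimizer of this quadratic.

Since $E_k'\ge E_k$, telescoping gives $\mu\|\nu\|^2\le1$. Also $\mu\nu_{J+1}^2=E_J$. Hence
$$
\frac{\nu_{J+1}^2}{\|\nu\|^2}\ge E_J\ge\prod_{k=0}^J(1+\varepsilon_k)^{-3}\ge\prod_{k=0}^J(1+2\xi_k)^{-6}.\tag{6}
$$

Next we bound the coefficients. We have $E_{k-1}-E_k'\ge\varepsilon_kE_k'$ and $E_k-E_{k+1}'\ge\varepsilon_kE_k/(1+\varepsilon_k)$. These give
$$
\beta_k^2,\ \gamma_k^2\ \le\ \mu\,\frac{1+\varepsilon_k}{\varepsilon_k^2}\ \le\ \frac{\mu}{2\xi_k^2}\ =\ \frac{a_k\ell}2 .
$$
It follows that the functions
$$h_k=\tfrac12\big(|y_k|-2c_0\sqrt\ell\big)_+^2$$
form a chain with threshold $c_0$. Each is convex, non-negative and $a_k\ell$-smooth.

As $c_0\to0$, the strongly convex function $\sum_kh_k+\frac\mu2\|w\|^2$ converges locally uniformly to the quadratic above. So its minimizer $w^\star$ converges to $\nu$. Fix $c_0\le\nu_{J+1}/4$ small enough that $\|w^\star-\nu\|\le\nu_{J+1}/4$.

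**Making distant queries uninformative.** We take a smoothed maximum with a radial function, in the spirit of Diakonikolas and Guzmán (2019). Let $\ell_i=2q_i\ell$. Choose $\rho\ge2\|\nu\|$ such that $2H_i^J(0)\le\ell_i\rho^2$ for all $i$. With $H(x)=H_i^k(U^\top x)$ and $Q(x)=2\ell_i(\|x\|^2-\rho^2)$, define
$$
\tilde H(x)=\max_{0\le\lambda\le1}\Big\{(1-\lambda)H(x)+\lambda Q(x)-\tfrac12\ell_i\rho^2\lambda^2\Big\},\qquad f_i^k=\tilde H+\frac{q_i\mu}2\|\cdot\|^2 .
$$
The function $\tilde H$ is convex and at least $H$. It equals $H$ on $\|x\|\le\rho$, where $Q\le0\le H$. The maximizing $\lambda$ is $(Q-H)/(\ell_i\rho^2)$ clipped to $[0,1]$, and $\nabla\tilde H=(1-\lambda)\nabla H+\lambda\nabla Q$.

Since $H$ is non-negative and $\ell_i$-smooth, $\|\nabla H\|^2\le2\ell_iH$. Consequently,
$$H(x)\le2H(0)+\ell_i\|x\|^2\le\ell_i(\rho^2+\|x\|^2).$$
There are two regions.

- On $\|x\|\ge2\rho$, we have $\lambda=1$. There $\tilde H=Q-\frac12\ell_i\rho^2$, which depends on neither $U$ nor $k$.
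- On $\|x\|\le2\rho$, we have $\|\nabla Q-\nabla H\|\le(8+\sqrt{10})\ell_i\rho$. There $\nabla\tilde H$ has Lipschitz constant at most $4\ell_i+(8+\sqrt{10})^2\ell_i\le130\ell_i$.

Thus $f_i$ is convex with smoothness at most $260q_i\ell+q_i\mu\le L_i$. The sum $f$ is $\mu$-strongly convex. Its minimizer is $x^\star=Uw^\star$, because $\|w^\star\|\le\rho$ and the modification only increases values outside that ball. Properties (a) and (b) hold with $\pi(x)=x\,\mathbf 1\{\|x\|\le2\rho\}$.

**Conclusion.** On the event of Lemma 4, either $\|\hat x\|>2\rho$ or $|\langle U_{J+1},\hat x\rangle|<c_0$. In both cases $\|\hat x-x^\star\|\ge\nu_{J+1}/2$. Since $\|x^\star\|\le2\|\nu\|$, inequality (6) yields
$$
\mathbb E\|\hat x-x^\star\|^2\ge\frac{\|x^\star\|^2}{32}\prod_{k=0}^J(1+2\xi_k)^{-6}.\tag{7}
$$
The rescaling $f_i\mapsto\sigma^2f_i(\cdot/\sigma)$ preserves smoothness and strong convexity. So we may assume $\|x^\star\|=R$.

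For part 2, take $\mu=L/\kappa$. Then $2\xi_k\le46/\sqrt{a_k\kappa}$, so
$$\ln(1+2\xi_k)\le46\ln\big(1+1/\sqrt{a_k\kappa}\big).$$
The product in (7) is therefore at least $e^{-552N_{\rm sc}}$.

For part 1, use a partition that is optimal for $N_{\rm cvx}$, and take $\mu=\ell/N_{\rm cvx}^2$. Then $\sum_k\xi_k\le2$, so the product in (7) is at least $e^{-24}$. The claim follows from $f(\hat x)-f^\star\ge\frac\mu2\|\hat x-x^\star\|^2$. ∎

### D.3 Non-convex objectives

We give the chain of Carmon et al. (2020) a different length scale in each coordinate. For $0\le k\le J+1$, let
$$
\lambda_k=\sum_{j=0}^J\frac{2^{-|j-k|}}{a_j}.
$$
Then $\lambda_k\ge1/a_k$ for $k\le J$, consecutive $\lambda_k$ differ by a factor of at most 2, and $\sum_k\lambda_k\le6N_{\rm nc}$.

Fix non-negative, non-decreasing smooth functions $\Psi$ and $\Phi$ that are bounded together with their first two derivatives. Require that $\Psi=0$ on $(-\infty,\frac12]$, that $\Psi=1$ on $[1,\infty)$, and that $\Phi'(y)\ge1$ for $|y|\le1$. With $y_0=1$ and $y_k=w_k/\lambda_k$, set
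$$
h_k=\lambda_{k+1}\big[\Psi(-y_k)\Phi(-y_{k+1})-\Psi(y_k)\Phi(y_{k+1})\big],\qquad F=\sum_{k=0}^Jh_k .
$$
This is a chain with threshold $c_0=\frac12$. The smoothness constant of $h_k$ is $O(1/\lambda_k)=O(a_k)$. Also $\sup|F|=O(N_{\rm nc})$, and $G=\sup\|\nabla F\|$ is finite.

Every partial derivative of every link is non-positive. Suppose $|w_{J+1}|<\frac12$, so that $|y_{J+1}|<1$. Let $k\ge1$ be the first index with $|y_k|<1$. Then $|y_{k-1}|\ge1$, and the link $h_{k-1}$ gives
$$
\partial_kF(w)\le-1,\qquad|w_k|<\lambda_k .\tag{8}
$$

Fix $0<\varepsilon\le1/(4\max_k\lambda_k)$. Using the soft projection of Carmon et al. (2020), define
$$
\pi(x)=\frac{x}{\sqrt{1+\|x\|^2/\rho^2}},\qquad f_i^k(x)=H_i^k\big(U^\top\pi(x)\big)+\frac{q_i\varepsilon}2\|x\|^2 .
$$
Properties (a) and (b) hold, and $\|\pi\|\le\rho$. The Jacobian of $\pi$ has norm at most 1 and is $O(1/\rho)$-Lipschitz, uniformly in $d$. So for large $\rho$ there are universal constants $C_1,C_2$ such that each $f_i$ is $C_1q_i$-smooth and $f(0)-\inf f\le C_2N_{\rm nc}$.

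We claim that, for large $\rho$, we have $\|\nabla f(x)\|\ge\frac12$ whenever $w=U^\top\pi(x)$ satisfies $|w_{J+1}|<\frac12$.

- If $\|x\|\ge(G+1)/\varepsilon$, then $\|\nabla f(x)\|\ge\varepsilon\|x\|-G\ge1$.
- On the ball of radius $(G+1)/\varepsilon$, we have $\pi(x)\to x$ and $\nabla\pi(x)\to I$ as $\rho\to\infty$, uniformly in $x$ and $d$. For the index $k$ in (8), this gives
$$\langle U_k,\nabla f(x)\rangle=\partial_kF(w)+\varepsilon w_k+o(1)\le-\tfrac34+o(1).$$

Fix such a $\rho$, and then take $d$ large. Lemma 4 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac18$ for every algorithm.

Finally, replace $f_i$ by $(L\sigma^2/C_1)f_i(\cdot/\sigma)$, where $\sigma^2=C_1\Delta/(C_2LN_{\rm nc})$. The new components are $L_i$-smooth, and the initial gap is at most $\Delta$. Gradients are multiplied by $L\sigma/C_1$, so
$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{L^2\sigma^2}{8C_1^2}=\frac{L\Delta}{8C_1C_2N_{\rm nc}} .\qquad∎
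$$
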